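\documentclass[12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[text={6.4in,9.4in},centering]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}

\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill\hbox{\rule{6pt}{6pt}}\par\medskip}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optb}{\mathrm{opt}_{\mathrm{bin}}}
\newcommand{\lca}{\mathrm{lca}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{A constant-factor approximation for normalized equidistant minimum evolution over all rooted trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized equidistant minimum evolution (NEME) problem asks for a rooted tree on $n$ given leaves, not necessarily binary, that minimizes the score for which UPGMA is a greedy heuristic. Moulton, Spillner and Wu proved that, for metrics, the best \emph{binary} tree is NP-hard to find and can be approximated within a factor in $O(\log^2 n)$. We observe that even the best binary tree can miss the optimum by a factor in $\Omega(n)$. Our main result is a deterministic polynomial time algorithm that, for every metric, comes within a constant factor of the optimum over \emph{all} rooted trees, using at most three children per vertex. We also prove that the metric problem, binary or not, has no polynomial time approximation scheme unless P equals NP. For arbitrary non-negative dissimilarities we show that UPGMA achieves the factor $n/2$, which confirms a conjecture of Moulton, Spillner and Wu, and that the factor $n^{1-\varepsilon}$ cannot be achieved in polynomial time unless P equals NP.
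\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Hierarchical clustering organizes a dataset $X$ into nested groups, which can be displayed as a rooted tree with leaf set $X$. A standard method for this task, in phylogenetics and elsewhere, is average linkage or UPGMA \cite{sokal}. Given a dissimilarity $D$ on $X$, it starts from the singletons and keeps merging two clusters $A$ and $B$ for which
\[
\frac{1}{|A||B|}\sum_{a\in A,\,b\in B}D(a,b)
\]
is smallest.

Moulton, Spillner and Wu \cite{msw} identified a global objective behind this rule. Fit an equidistant edge weighting of a rooted tree to $D$ by least squares, and take the normalized total length of the tree as its score. Minimizing this score over all rooted phylogenetic trees on $X$ is the \emph{normalized equidistant minimum evolution} (NEME) problem, and UPGMA is a greedy heuristic for it. An unusual feature of the problem is that an optimal tree need not be binary. In this paper we determine how well the problem can be approximated in polynomial time: up to the value of a constant for metrics, and up to a factor $n^{\varepsilon}$ for general non-negative input, where $n=|X|$.

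\subsection{Related work}

The closest earlier work is \cite{msw}, whose results we number as in its arXiv version. It proves that finding a binary tree of minimum NEME score is NP-hard for metrics with $O(\log n)$ different values (Theorem~8). Using embeddings into treelike metrics, it also computes, for any metric, a binary tree whose score is within a factor in $O(\log^2 n)$ of that of the best binary tree (Theorem~12). Both theorems concern the minimum over binary trees, and the minimum over all trees can be strictly smaller (Lemma~5). Relative to the latter, the only previous guarantee we know of is the factor $n^2/4$, which holds for every tree (Lemma~1). UPGMA can be off by a factor $n/4$ (Lemma~9), and it is conjectured in \cite{msw} that it is never off by more than a factor in $O(n)$.

For binary trees the same score appears in the work of Roch \cite{roch}, as a member of a class of objectives that are consistent on ultrametrics. For the related balanced minimum evolution problem, Fiorini and Joret \cite{fj} obtained a $2$-approximation for metrics and strong inapproximability for general input.

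Our algorithm uses several established ideas. Building a hierarchy from nested clusterings at geometrically spaced scales is familiar from hierarchical $k$-center and $k$-median clustering \cite{dl,lnrw,ar}. We select well-separated centers from a fractional solution in the manner of Lin and Vitter \cite{lv}, and we round an assignment by the vertex argument of Lenstra, Shmoys and Tardos \cite{lst}. Trees are assembled by Huffman's rule \cite{huffman} and by a three-way join that resembles the skew link of \cite{bo}. The new ingredients are a characterization of the minimum NEME score by clusters of small \emph{mean} radius, and a method for nesting such clusters.

\subsection{Our results and organization}

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:upgma} we prove the conjecture on UPGMA, with the factor $n/2$ (Theorem~\ref{thm:upgma}). We also give ultrametrics on which every binary tree is worse than the optimum by a factor of at least $(n+3)/8$. Consequently no algorithm that returns binary trees, including that of \cite{msw}, approximates the metric NEME problem within a sublinear factor.

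In Section~\ref{sec:hard} we strengthen the hardness theorem of \cite{msw} in two ways. Unless P equals NP, there is no polynomial time approximation scheme even for metrics with three non-zero values (Theorem~\ref{thm:apx}), and no polynomial time $n^{1-\varepsilon}$-approximation for dissimilarities with values in $\{0,1\}$ (Theorem~\ref{thm:general}). Both results hold with and without the restriction to binary trees.

Section~\ref{sec:approx}, which is independent of the two sections before it, contains the main result (Theorem~\ref{thm:main}). For every metric we compute in polynomial time a tree whose score is within a constant factor of the minimum over all rooted trees. Compared with \cite[Theorem~12]{msw}, the factor drops from $O(\log^2 n)$ to $O(1)$ and is measured against a minimum that can be $\Omega(n)$ times smaller. In exchange, vertices may have three children, which is unavoidable by Section~\ref{sec:upgma}. The constant we obtain is very large, and we have not tried to optimize it. Section~\ref{sec:concl} lists some open problems.

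\section{Preliminaries}
\label{sec:prelim}

Throughout, $X$ is a set with $n\ge 2$ elements. A \emph{dissimilarity} on $X$ is a symmetric map $D$ on $X\times X$ that is zero on the diagonal. All dissimilarities in this paper are non-negative, and those given to algorithms are rational. A \emph{metric} is a dissimilarity that satisfies the triangle inequality; distinct elements may have distance $0$. For $A,B\subseteq X$ we write $D(A,B)=\sum_{a\in A}\sum_{b\in B}D(a,b)$. In particular, $D(z,B)=D(\{z\},B)$ denotes a \emph{sum} of distances.

By a \emph{tree on $X$} we mean a rooted tree with leaf set $X$ in which every interior (that is, non-leaf) vertex has at least two children. We omit the additional root of degree one used in \cite{msw}, since it does not appear in the formula for the score. A tree is \emph{binary} if every interior vertex has exactly two children. To \emph{join} trees with disjoint leaf sets is to make their roots the children of a new root.

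The \emph{cluster} $C(v)$ of a vertex $v$ is the set of leaves below or equal to $v$, and $n(v)=|C(v)|$. For an interior vertex $v$, let $k(v)$ be its number of children, let $W(v)$ be the number of unordered pairs of leaves whose lowest common ancestor is $v$, and let $g(v)$ be the mean of $D$ over these pairs. By \cite[Section~3]{msw}, the \emph{NEME score} of a tree $T$ is
\begin{equation}
\label{eq:score}
\sigma_D(T)=\frac12\sum_{v\text{ interior}}(k(v)-1)\,g(v)
=\sum_{\{x,y\}\in\binom X2}\alpha_{xy}D(x,y),
\end{equation}
where $\alpha_{xy}=(k(v)-1)/(2W(v))$ for $v=\lca(x,y)$. The reader may take (\ref{eq:score}) as the definition. Note that the contribution of a vertex depends only on the clusters of its children.

\medskip
\noindent
{\bf Problem} NEME\\
{\bf Instance:} A dissimilarity $D$ on a finite set $X$.\\
{\bf Task:} Find a tree $T$ on $X$ for which $\sigma_D(T)$ is minimum.
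\medskip

We denote this minimum by $\opt(D)$, and the minimum over binary trees by $\optb(D)$. Part (i) and the lower bound in part (ii) of the following lemma are from \cite[Lemma~1]{msw}.

\begin{lemma}
\label{lem:coeff}
Let $v$ be an interior vertex of a tree on $X$.
\begin{itemize}
\item[\rm (i)] The coefficients $\alpha_{xy}$ of the pairs contained in $C(v)$ sum to $(n(v)-1)/2$.
\item[\rm (ii)] If $v=\lca(x,y)$, then $2/n(v)^2\le\alpha_{xy}\le 1/n(v)$.
\end{itemize}
\end{lemma}

\pf
Part (i) holds because $k(u)-1$ sums to $n(v)-1$ over the interior vertices $u$ of the subtree rooted at $v$. For (ii), let the children of $v$ have clusters of sizes $n_1,\dots,n_k$, and put $N=n(v)$. Then $2W(v)=\sum_i n_i(N-n_i)$. This is at least $(k-1)N$, since $N-n_i\ge k-1$. It is at most $N^2-N^2/k\le (k-1)N^2/2$ by the Cauchy--Schwarz inequality.
\epf

\section{UPGMA and the limits of binary trees}
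\label{sec:upgma}

We first settle the conjecture of \cite{msw} on UPGMA. By \cite[Lemma~9]{msw}, the following bound is tight up to a factor of two.

\begin{theorem}
\label{thm:upgma}
For every dissimilarity $D$ on $X$, any tree $T$ produced by UPGMA satisfies $\sigma_D(T)\le\frac n2\,\opt(D)$.
\end{theorem}

\pf
Let $S$ be the sum of $D$ over all unordered pairs. Let $g_i$ be the mean dissimilarity between the two clusters merged in step $i$, and put $g_0=0$. The mean dissimilarity between a newly formed cluster and any other cluster is a weighted mean of two values that were available before the merge. Hence $g_0\le g_1\le\dots\le g_{n-1}$.

Let $p_i$ be the number of pairs whose elements lie in different clusters just before step $i$. There are $n-i+1$ clusters at that time, so $p_i\ge n(n-i)/2$. With $p_n=0$ we get
\[
S=\sum_{i=1}^{n-1}g_i(p_i-p_{i+1})
=\sum_{i=1}^{n-1}(g_i-g_{i-1})p_i
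\ge\frac n2\sum_{i=1}^{n-1}(g_i-g_{i-1})(n-i)
=\frac n2\sum_{i=1}^{n-1}g_i .
\]
Thus $\sigma_D(T)\le S/n$, whereas $\opt(D)\ge 2S/n^2$ by Lemma~\ref{lem:coeff}(ii).
\epf

In particular, $\optb(D)\le\frac n2\opt(D)$. An extreme case of the construction in \cite[Lemma~5]{msw} shows that a linear loss does occur, even for ultrametrics.

\begin{prop}
\label{prop:gap}
For every odd $n\ge3$ there is an ultrametric $D$ on $n$ elements with $\optb(D)\ge\frac{n+3}{8}\opt(D)>0$.
\end{prop}

\pf
Write $n=2m+1$. Let one element $x^*$ have distance $1$ from all others, and let all remaining distances be $0$. In a binary tree the parent $v$ of $x^*$ has $g(v)=1$, so $\optb(D)\ge\frac12$. Joining $x^*$ and two trees with $m$ leaves each gives the score $2m/(m^2+2m)=4/(n+3)$. Finally, $\opt(D)>0$ since all coefficients are positive.
\epf

The zero distances are not essential: adding a small positive number to all distances between distinct elements changes the ratio arbitrarily little.

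\section{The NEME problem is hard to approximate}
\label{sec:hard}

We start with metrics and reduce from triangle packing, whose approximation hardness goes back to Kann \cite{kann}. We need a gap version, which follows from a theorem of Petrank \cite{petrank}. An instance of \emph{3-dimensional matching} consists of three disjoint $q$-element sets and a collection of triples, each containing one element of each set. Petrank's theorem provides constants $B$ and $\varepsilon>0$ such that, for instances in which every element lies in at most $B$ triples, it is NP-hard to distinguish those with $q$ disjoint triples from those with at most $(1-\varepsilon)q$ disjoint triples.

\begin{lemma}
\label{lem:triangles}
There are constants $\Delta$ and $\eta\in(0,1)$ such that, for $K_4$-free graphs $G$ with $n$ vertices and maximum degree at most $\Delta$, it is NP-hard to distinguish the following cases.
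\begin{itemize}
\item[\rm (a)] The vertex set of $G$ can be partitioned into triangles.
\item[\rm (b)] $G$ has at most $(1-\eta)n/3$ vertex-disjoint triangles.
\end{itemize}
\end{lemma}

\pf
We apply the gadget of Garey and Johnson \cite{gj} to Petrank's instances. The $3q$ elements are vertices. For each of the $p\le Bq$ triples $\{x_1,x_2,x_3\}$, add nine vertices $a_i,b_i,c_i$, $1\le i\le3$, together with the edges of the triangles $x_ia_ib_i$, $a_ib_ic_i$ and $c_1c_2c_3$. The resulting graph has $n=3q+9p$ vertices, degrees at most $\max\{2B,4\}$, no further triangles and no $K_4$.

Given $q$ disjoint triples, take the triangles $x_ia_ib_i$ and $c_1c_2c_3$ in their gadgets, and the triangles $a_ib_ic_i$ in all other gadgets. This gives (a). Conversely, a family of disjoint triangles has at most four members in each gadget, and four only if these cover all twelve vertices of the gadget. The gadgets with four members therefore belong to disjoint triples. So in Petrank's second case the family has at most $3p+(1-\varepsilon)q$ members, which gives (b) with $\eta=\varepsilon/(1+3B)$.
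\epf

Put $R=\lceil24\Delta/\eta\rceil$ and $M=R^3$. Let $G$ be a graph as in Lemma~\ref{lem:triangles}, with vertex set $X$. For distinct $x,y\in X$ define
\[
w(x,y)=\begin{cases}1&\text{if $x$ and $y$ are adjacent,}\\
-M&\text{if $x$ and $y$ have distance exactly two in $G$,}\\
0&\text{otherwise,}\end{cases}
\]
and $D(x,y)=M+2-w(x,y)$. These values lie in $\{M+1,M+2,2M+2\}$, so $D$ is a metric. By Lemma~\ref{lem:coeff}(i),
\begin{equation}
\label{eq:gain}
2\sigma_D(T)=(M+2)(n-1)-\gamma(T),\qquad\text{where }\
\gamma(T)=\sum_{\{x,y\}}2\alpha_{xy}w(x,y).
\end{equation}

\begin{lemma}
\label{lem:gain}
Let $n\ge 8M\Delta^2/\eta$. In case {\rm (a)}, some binary tree $T$ has $\gamma(T)\ge\frac23n-\frac{\eta}{24}n$. In case {\rm (b)}, every tree $T$ has $\gamma(T)\le\frac23n-\frac\eta8n$.
\end{lemma}

\pf
(a): Fix a binary tree with $n/3$ leaves. Assign the triangles of the partition to its leaves by a uniformly random bijection, and replace each leaf by a binary tree on its triangle. By Lemma~\ref{lem:coeff}(i), the pairs inside the triangles contribute $2n/3$ to $\gamma$, and $2\alpha_{xy}$ sums to $(n-3)/3$ over the other $n(n-3)/2$ pairs. By symmetry, $2\alpha_{xy}$ has expectation $2/(3n)$ for each of these pairs. At most $\Delta^2n/2$ pairs have negative weight. Hence the expectation of $\gamma$ is at least $\frac23n-\frac13M\Delta^2\ge\frac23n-\frac\eta{24}n$.

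(b): The maximal clusters of $T$ with at most $R$ elements partition $X$; call them blocks. An edge of $G$ between different blocks has $2\alpha_{xy}\le2/R$ by Lemma~\ref{lem:coeff}(ii). So the pairs not contained in a block contribute at most $\Delta n/R\le\eta n/24$ in total.

If a block contains a pair of weight $-M$, then by Lemma~\ref{lem:coeff} the pairs inside it contribute at most $R-4M/R^2<0$. Every other block contains no induced path on three vertices. It therefore induces a disjoint union of cliques, each with at most three vertices.

A clique with two vertices contributes at most $1$, by Lemma~\ref{lem:coeff}(ii). We claim that a triangle $\{x,y,z\}$ contributes at most $2$. If none of its pairs is a cluster of $T$, then each pair contributes at most $2/3$. Otherwise we may assume that $\{x,y\}$ is a cluster, so that $\lca(x,z)=\lca(y,z)=v$ for some $v$. Either $n(v)\ge4$, or $n(v)=3$ and $k(v)=W(v)=2$. In both cases $2\alpha_{xz}=2\alpha_{yz}\le\frac12$, and the claim follows.

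All these cliques are disjoint. If $\tau$ of them are triangles, their total contribution is at most
\[
2\tau+\frac{n-3\tau}2=\frac{n+\tau}2\le\frac23n-\frac\eta6n .
\]
Adding $\eta n/24$ gives the stated bound.
\epf

\begin{theorem}
\label{thm:apx}
There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate $\opt(D)$, and also $\optb(D)$, within the factor $1+\varepsilon_0$. This holds even for metrics whose distances between distinct elements belong to a fixed set of three positive integers.
\end{theorem}

\pf
By (\ref{eq:gain}) and Lemma~\ref{lem:gain}, for all large $n$ there is an explicit threshold $\theta$ with $0<\theta<(M+1)n$ such that $\opt(D)\le\optb(D)\le\theta$ in case (a), and $\optb(D)\ge\opt(D)\ge\theta+\eta n/24$ in case (b). Take $\varepsilon_0=\eta/(24(M+1))$ and apply Lemma~\ref{lem:triangles}.
\epf

We now drop the triangle inequality and, as in \cite{msw}, reduce from graph coloring. For a graph $G$ on $X$, let $D_G(x,y)$ be $1$ if $x$ and $y$ are adjacent and $0$ otherwise. A binary tree that has the classes of an optimal coloring among its clusters shows that
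\begin{equation}
\label{eq:chi}
\optb(D_G)\le\tfrac12(\chi(G)-1),
\end{equation}
where $\chi(G)$ is the chromatic number. In the other direction, any tree of small score reveals a large independent set.

\begin{lemma}
\label{lem:indep}
Let $\lambda=\lceil\log_2n\rceil$, and let $a$ be a positive integer with $4\lambda a\le n$. Given a tree $T$ on $X$ with $\sigma_{D_G}(T)<n/(1024a^2\lambda^4)$, we can find in polynomial time an independent set of $G$ with more than $a$ vertices.
\end{lemma}

\pf
Put $N_0=4\lambda a$ and $b=4\lambda N_0=16\lambda^2a$. For each interior vertex $v$, fix a child with a largest cluster, and let $m(v)$ be the number of elements of $C(v)$ outside that cluster. On the path from a leaf to the root, the cluster size at least doubles whenever the leaf is counted in $m(v)$. Hence $\sum_vm(v)\le\lambda n$.

Call $v$ \emph{thin} if $m(v)\le b\,(k(v)-1)$, and \emph{thick} otherwise. The sum of $k(v)\le2(k(v)-1)$ over the thick vertices is at most $2\lambda n/b=n/(2N_0)$. Moreover, $W(v)\le n(v)m(v)$, and so
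\begin{equation}
\label{eq:thin}
\alpha_{xy}\ge\frac1{2b\,n(v)}\qquad\text{if $v=\lca(x,y)$ is thin.}
\end{equation}

For $x\in X$ let $v_x$ be the lowest ancestor of $x$ with $n(v_x)\ge N_0$. A vertex $v$ equals $v_x$ for at most $k(v)N_0$ leaves $x$. Thus $v_x$ is thin for at least $n/2$ leaves. By the pigeonhole principle there are a number $N=2^jN_0$, $j\ge0$, and a set $Y$ of at least $n/(2\lambda)$ leaves such that $v_x$ is thin and $N\le n(v_x)<2N$ for all $x\in Y$. The maximal clusters with size in $[N,2N)$ are disjoint, and they divide $Y$ into at most $n/N$ groups.

Let $x\ne y$ be in the same group. The clusters $C(v_x)$ and $C(v_y)$ have at least $N$ elements each and lie in a common set of fewer than $2N$ elements. So they intersect, and we may assume that $C(v_y)\subseteq C(v_x)$. Then $\lca(x,y)$ either equals $v_x$ or has a cluster with fewer than $N_0$ elements. By (\ref{eq:thin}) and Lemma~\ref{lem:coeff}(ii),
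\[
\alpha_{xy}\ge\min\Big\{\frac1{4bN},\frac2{N_0^2}\Big\}=\frac1{4bN}.
\]

Let $H$ be the graph on $Y$ formed by the edges of $G$ that lie inside a group. It has at most $4bN\sigma_{D_G}(T)<Nn/(16a\lambda^2)$ edges. Its average degree $d$ is therefore less than $N/(4a\lambda)$, and $N\ge N_0$ gives $d+1<N/(2a\lambda)$. The minimum degree greedy algorithm attains Tur\'an's bound (see, e.g.\ \cite{hr}), so it finds an independent set of $H$ of size at least $|Y|/(d+1)>an/N$. More than $a$ of its vertices lie in a single group, and these are independent in $G$.
\epf

\begin{theorem}
\label{thm:general}
Let $0<\varepsilon<1$. Unless P equals NP, no polynomial time algorithm returns, for every dissimilarity $D$ with values in $\{0,1\}$, a tree $T$ (binary or not) with $\sigma_D(T)\le n^{1-\varepsilon}\optb(D)$. The same therefore holds with $\opt(D)$ in place of $\optb(D)$.
\end{theorem}

\pf
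Zuckerman \cite{zuck}, derandomizing a result of Feige and Kilian \cite{fk}, proved that for every $\varepsilon'>0$ it is NP-hard to approximate the chromatic number of an $n$-vertex graph within the factor $n^{1-\varepsilon'}$.

Suppose that an algorithm as in the statement exists. Let $G$ be a graph with $n$ vertices, $n$ large, and put $\delta=\varepsilon/5$ and $a=\lceil n^\delta\rceil$. As long as the subgraph $G'$ induced by the uncolored vertices has $n'\ge n^{1-\delta}$ vertices, run the algorithm on $D_{G'}$. If Lemma~\ref{lem:indep} applies to the resulting tree, give a new color to the independent set it provides; otherwise leave the loop. At the end, give each uncolored vertex its own color.

Assume that $\chi(G)\le n^\delta$. By (\ref{eq:chi}), each tree computed has score at most $n^\delta(n')^{1-\varepsilon}\le n'\cdot n^{-3\delta}$. For large $n$, Lemma~\ref{lem:indep} then always applies, and we use at most $2n^{1-\delta}$ colors. If instead $\chi(G)>n^\delta$, we use at most $n\le n^{1-\delta}\chi(G)$ colors. In both cases $\chi(G)$ is approximated within $2n^{1-\delta}\le n^{1-\delta/2}$, so P equals NP.
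\epf

\section{Approximating the minimum NEME score within a constant factor}
\label{sec:approx}

In this section $D$ is a metric on $X$. The \emph{mean radius} of a non-empty set $C\subseteq X$ is
\[
r(C)=\min_{z\in X}\frac{D(z,C)}{|C|},
\]
and we fix a minimizer $z_C$, the \emph{center} of $C$. A set of small mean radius may contain a few very distant elements. This reflects the way in which $x^*$ is absorbed in Proposition~\ref{prop:gap}.

A \emph{$t$-partition} is a partition of $X$ whose blocks all have mean radius at most $t$. Let $\kappa(t)$ be the smallest number of blocks in a $t$-partition. The function $\kappa$ is non-increasing, and $\kappa(t)=1$ if and only if $t\ge r(X)$. Put
\[
\Phi(D)=\int_0^\infty(\kappa(t)-1)\,dt .
\]
We shall show that $\Phi(D)$ and $\opt(D)$ agree up to a constant factor. We first prove the lower bound on $\opt(D)$, then construct nested partitions that are nearly optimal at every scale, and finally turn these partitions into a tree.

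\begin{lemma}
\label{lem:lower}
Every tree $T$ on $X$ satisfies $\Phi(D)\le4\sigma_D(T)$.
\end{lemma}

\pf
We first show that $r(C(v))\le2g(v)$ for every interior vertex $v$. Put $C=C(v)$. As $A$ runs through the clusters of the children of $v$, with $B=C-A$, the numbers $D(A,B)$ sum to $2W(v)g(v)$ and the numbers $|A||B|$ sum to $2W(v)$. So we can choose $A$ with $D(A,B)\le g(v)|A||B|$. Averaging $D(a,a')\le D(a,b)+D(b,a')$ over $a,a'\in A$ and $b\in B$ gives $D(A,A)\le2g(v)|A|^2$. In the same way, $D(B,B)\le2g(v)|B|^2$. Hence $D(C,C)\le2g(v)|C|^2$, and some $z\in C$ has $D(z,C)\le2g(v)|C|$.

Now fix $t\ge0$. On each path from the root to a leaf, stop at the first vertex $v$ that is a leaf or satisfies $2g(v)\le t$. The clusters of the stopping vertices form a $t$-partition. Their number is one more than the sum of $k(v)-1$ over the vertices that were passed. Therefore
\[
\kappa(t)-1\le\sum_{v:\,2g(v)>t}(k(v)-1).
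\]
Integrating over $t$ gives $\Phi(D)\le\sum_v2g(v)(k(v)-1)=4\sigma_D(T)$.
\epf

Next we want to coarsen a given $(t/100)$-partition into an $O(t)$-partition with $O(\kappa(t))$ blocks. A block of an optimal $t$-partition can afford distant elements only because it has many elements near its center. The difficulty is that the given partition may already have put these central elements into blocks whose centers are far away. The next lemma shows that, in a suitably weighted sense, enough central elements remain.

Call a function $f:X\to[0,\infty)$ \emph{$t$-tame} if
\[
f(x)\le\Big(1+\frac{D(x,y)}t\Big)f(y)\qquad\text{for all }x,y\in X,
\]
and write $f(A)=\sum_{x\in A}f(x)$. If $f$ is $t$-tame and $r(C)\le t/100$, then Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
f(C)\ge\sum_{x\in C}\frac{f(z_C)}{1+D(x,z_C)/t}\ge\frac{|C|f(z_C)}{1.01}.
\end{equation}

\begin{lemma}
\label{lem:anchors}
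Given $t>0$ and a $(t/100)$-partition $\cP$, we can compute in polynomial time non-empty sets $U\subseteq Y\subseteq X$ such that
\begin{itemize}
\item[\rm (i)] $D(x,z_C)\le t$ for all $C\in\cP$ and $x\in Y\cap C$,
\item[\rm (ii)] $|U|\le48\kappa(t)$, and every element of $Y$ is within distance $4t$ of an element of $U$,
\item[\rm (iii)] $f(X)\le24f(Y)$ for every $t$-tame function $f$.
\end{itemize}
\end{lemma}

\pf
Compute an optimal solution of the following linear program in non-negative variables $\mu(x,z)$ and $\nu(z)$, $x,z\in X$. Minimize $\sum_z\nu(z)$ subject to
\[
\sum_{z}\mu(x,z)=1,\qquad
\mu(x,z)\le\nu(z),\qquad
\sum_x\mu(x,z)D(x,z)\le t\sum_x\mu(x,z),
\]
where the constraints are imposed for all $x$, for all $x$ and $z$, and for all $z$, respectively. Any $t$-partition yields a feasible solution: put $\mu(x,z_C)=\nu(z_C)=1$ for each block $C$ and each $x\in C$, and set all other variables to $0$. Hence $\sum_z\nu(z)\le\kappa(t)$.

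Put
\[
a(x)=\sum_{z:\,D(x,z)\le2t}\mu(x,z)\in[0,1].
\]
Call $x$ \emph{remote} if $D(x,z_C)>t$ for the block $C\in\cP$ containing $x$. Let $Y$ consist of the elements that are not remote and satisfy $a(x)\ge1/48$. Let $U$ be a maximal subset of $Y$ whose pairwise distances exceed $4t$. Then (i) holds by definition. The balls of radius $2t$ around the elements of $U$ are disjoint, and $\nu$ sums to at least $a(u)\ge1/48$ over the ball around $u$. Together with the maximality of $U$, this gives (ii).

To prove (iii), let $f$ be $t$-tame. Fix $z$ and put $m(z)=\sum_x\mu(x,z)$. By the third constraint and Markov's inequality, the elements $x$ with $D(x,z)\le2t$ account for at least half of $m(z)$. Each of them satisfies $f(z)\le3f(x)$. Using tameness and the third constraint for the first step, we obtain
\[
\sum_x\mu(x,z)f(x)\le2m(z)f(z)\le12\sum_{x:\,D(x,z)\le2t}\mu(x,z)f(x).
\]
Summing over $z$ yields
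\begin{equation}
\label{eq:twelve}
f(X)\le12\sum_xa(x)f(x).
\end{equation}

A remote element $x$ of a block $C$ satisfies $f(x)\le2f(z_C)D(x,z_C)/t$. So, by $r(C)\le t/100$ and (\ref{eq:jensen}), the sum of $f$ over the remote elements of $C$ is at most
\[
0.02\,|C|f(z_C)\le0.0202\,f(C)\le f(C)/48 .
\]
The remote elements thus contribute at most $f(X)/48$ to the sum in (\ref{eq:twelve}), and so do the elements with $a(x)<1/48$. Hence $f(X)\le\frac12f(X)+12f(Y)$, which is (iii). Taking $f=1$ shows that $Y$, and therefore $U$, is non-empty.
\epf

Tame functions are useful because they arise in the dual of the problem of distributing the blocks of $\cP$ among the elements of $U$.

\begin{lemma}
\label{lem:coarsen}
Given $t>0$ and a $(t/100)$-partition $\cP$, we can compute in polynomial time a $200t$-partition with at most $100\kappa(t)$ blocks, each of which is a union of blocks of $\cP$.
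\end{lemma}

\pf
Compute $U$ and $Y$ by Lemma~\ref{lem:anchors}. By (i) and (ii), each block $C\in\cP$ that meets $Y$ can be assigned to some $u\in U$ with $D(z_C,u)\le5t$. Let $B_u$ be the (possibly empty) union of the blocks assigned to $u$. The sets $B_u$ are disjoint and cover $Y$, and
\begin{equation}
\label{eq:base}
D(u,B_u)\le6t|B_u|,\qquad D(x,u)\le6t\quad\text{for all }x\in Y\cap B_u .
\end{equation}

Let $\cR$ be the set of blocks that do not meet $Y$. We claim that the following system has a solution in non-negative variables $\xi(C,u)$:
\begin{equation}
\label{eq:assign}
\sum_{u\in U}\xi(C,u)=1\quad(C\in\cR),\qquad
\sum_{C\in\cR}\xi(C,u)D(u,C)\le170\,t|B_u|\quad(u\in U).
\end{equation}
By Farkas' lemma it suffices to show that, for all non-negative numbers $\beta_u$, $u\in U$,
\begin{equation}
\label{eq:dual}
\sum_{C\in\cR}\min_{u\in U}\beta_uD(u,C)\le170\,t\sum_{u\in U}\beta_u|B_u| .
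\end{equation}
Define $f(x)=\min_{u\in U}\beta_u(t+D(x,u))$. This function is $t$-tame, because
\[
t+D(x,u)\le t+D(y,u)+D(x,y)\le\Big(1+\frac{D(x,y)}t\Big)(t+D(y,u)).
\]
Every block $C$ satisfies $D(u,C)\le|C|(t+D(z_C,u))$ for all $u$. Applying in turn (\ref{eq:jensen}), Lemma~\ref{lem:anchors}(iii) and (\ref{eq:base}), we see that the left-hand side of (\ref{eq:dual}) is at most
\[
\sum_{C\in\cR}|C|f(z_C)\le1.01\,f(X)\le1.01\cdot24\,f(Y)
\le1.01\cdot24\cdot7\,t\sum_{u\in U}\beta_u|B_u| .
\]
Since $1.01\cdot24\cdot7<170$, the claim follows.

Now compute a vertex $\xi$ of the polytope of non-negative solutions of (\ref{eq:assign}). It has at most $|\cR|+|U|$ non-zero entries, and every $C\in\cR$ accounts for at least one of them. Hence, as in \cite{lst}, all but at most $|U|$ blocks $C\in\cR$ have $\xi(C,u)=1$ for some $u$. Add each such block to the corresponding set $B_u$, and call the enlarged set $B'_u$. By (\ref{eq:base}) and (\ref{eq:assign}),
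\[
D(u,B'_u)\le176\,t|B_u|\le176\,t|B'_u| .
\]
The non-empty sets $B'_u$ and the remaining blocks of $\cR$ therefore form a $200t$-partition. It has at most $2|U|\le96\kappa(t)$ blocks.
\epf

We cannot simply use the blocks of nested partitions as the clusters of a tree. If one child of a vertex $v$ holds nearly all of $C(v)$, then $g(v)$ can be much larger than $r(C(v))$. We avoid this by keeping each block in several pieces of comparable size, and by always attaching a small piece to two larger pieces at once.

\begin{lemma}
\label{lem:tree}
Let $\cP_0,\cP_1,\dots,\cP_L$ be partitions of $X$, each refining or equal to the previous one, where $\cP_0=\{X\}$ and $\cP_L$ consists of singletons. Suppose that $|\cP_j|\le8^j$ for all $j$, and that $\cP_j$ is an $r_j$-partition for $j<L$. Then we can compute in polynomial time a tree $T$ on $X$ with at most three children per vertex such that
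\[
\sigma_D(T)\le448\sum_{j=0}^{L-1}8^jr_j .
\]
\end{lemma}

\pf
We regard blocks of different partitions $\cP_j$ as different objects, even if they are equal as sets. For $C\in\cP_j$ with $j<L$, the \emph{sub-blocks} of $C$ are the blocks of $\cP_{j+1}$ contained in $C$, and $q(C)$ is their number. We assign target sizes $s(C)\ge1$ from the top down. The block of $\cP_0$ has target size $n$, and every sub-block of a block $C$ has target size
\[
s'(C)=\max\Big\{1,\ \min\Big\{\frac{s(C)}4,\ \frac{|C|}{7q(C)}\Big\}\Big\}.
\]
Put $N_j=\sum_{C\in\cP_j}|C|/s(C)$. Then $N_0=1$ and
\[
N_{j+1}=\sum_{C\in\cP_j}\frac{|C|}{s'(C)}
\le\sum_{C\in\cP_j}\Big(\frac{4|C|}{s(C)}+7q(C)\Big)
\le4N_j+7\cdot8^{j+1}.
\]
By induction, $N_j\le14\cdot8^j$ for all $j$.

The \emph{size} of a tree is its number of leaves. An \emph{$s$-forest} on $C$ is a collection of trees of size less than $3s$ whose leaf sets partition $C$, such that either there is only one tree or all trees have size at least $s$. Working from the bottom up, we construct an $s(C)$-forest on every block $C$. For a block of $\cP_L$ we take the tree consisting of one leaf. An $n$-forest on $X$ necessarily consists of a single tree, and this will be $T$.

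Let $C\in\cP_j$ with $j<L$, and write $s=s(C)$, $s'=s'(C)$, $q=q(C)$ and $z=z_C$. Start with the union of the $s'$-forests on the sub-blocks of $C$. Call a tree in this collection \emph{small} if its size is less than $s'$, and \emph{regular} otherwise. Perform the following two steps.
\begin{itemize}
\item[(1)] Join each small tree with two regular trees, using every regular tree at most once.
\item[(2)] While there are at least two trees and some tree has size less than $s$, join the two smallest trees, breaking ties arbitrarily.
\end{itemize}

We first check that step (1) is possible. Each sub-block supplies at most one small tree. If there is any small tree, then $s'>1$, and so $|C|\ge7qs'$. The regular trees then have at least $6qs'$ leaves in total and fewer than $3s'$ leaves each. Hence there are at least $2q$ of them, as needed.

Next we check that the result is an $s$-forest. After step (1), all sizes lie in $[s',2s]$. Indeed, if $s'>1$ they are less than $7s'\le7s/4$, and if $s'=1$ then step (1) does nothing and they are at most $2$. In step (2), joining two trees of size less than $s$ keeps all sizes at most $2s$. Any other join involves the only remaining tree of size less than $s$. It is therefore the last join, and it creates a tree of size less than $3s$. The stopping rule gives the remaining property of an $s$-forest.

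It remains to bound the contributions of the new vertices to (\ref{eq:score}). By the triangle inequality, any $A,B\subseteq C$ satisfy
\begin{equation}
\label{eq:cross}
D(A,B)\le|B|\,D(z,A)+|A|\,D(z,B).
\end{equation}
Suppose that $v$ is created in step (1) from regular trees on $A$ and $B$ and a small tree on $S$. It contributes $g(v)$. Since $W(v)=|A||B|+|A||S|+|B||S|$, three applications of (\ref{eq:cross}) give
\[
g(v)\le\frac{D(z,A)}{|A|}+\frac{D(z,B)}{|B|}+\Big(\frac1{|A|}+\frac1{|B|}\Big)D(z,S)
\le\frac{2D(z,C(v))}{s'} .
\]
These vertices have disjoint clusters, so step (1) contributes at most $2D(z,C)/s'$.

A vertex created in step (2) from trees on $A$ and $B$ contributes at most
\[
\frac12\Big(\frac{D(z,A)}{|A|}+\frac{D(z,B)}{|B|}\Big).
\]
Fix $x\in C$, and let $a_1<a_2<\cdots$ be the sizes of the trees containing $x$ that enter a join in step (2). In the sum of the displayed bounds, $D(z,x)$ has the coefficient $\frac12\sum_l1/a_l$. When the tree of size $a_l$ is joined, it is one of the two smallest, so every tree present afterwards has size at least $a_l$. Hence $a_{l+2}\ge a_{l+1}+a_l\ge2a_l$. As $a_1\ge s'$, it follows that $\sum_l1/a_l\le4/s'$. So step (2) also contributes at most $2D(z,C)/s'$.

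Finally, $D(z,C)\le r_j|C|$. Summing over all blocks gives
\[
\sigma_D(T)\le\sum_{j=0}^{L-1}\sum_{C\in\cP_j}\frac{4r_j|C|}{s'(C)}
=4\sum_{j=0}^{L-1}r_jN_{j+1}\le448\sum_{j=0}^{L-1}8^jr_j .
\]
\epf

We can now prove the main result.

\begin{theorem}
\label{thm:main}
There is a deterministic polynomial time algorithm that, given a metric $D$ on a finite set $X$, computes a tree $T$ on $X$ with at most three children per vertex such that
\[
\sigma_D(T)\le c\cdot\Phi(D)\le4c\cdot\opt(D),
\]
where $c$ is an absolute constant. One can take $c=10^{12}$.
\end{theorem}

\pf
The second inequality is Lemma~\ref{lem:lower}. If $D$ is identically zero, any binary tree will do. Otherwise let $\delta$ be the smallest positive distance, and put
\[
K=20000,\qquad t_i=\frac{\delta}{2n}K^i\quad(i\ge0).
\]
A set that contains two elements at positive distance has mean radius at least $\delta/n>t_0$. Let $m$ be the smallest index with $t_m\ge r(X)$. Then $m\ge1$, and both $m$ and the encoding lengths of $t_0,\dots,t_m$ are polynomial in the size of the input.

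Let $\cQ_0$ be the partition of $X$ into the classes of elements at distance $0$ from each other. It is a $0$-partition with $\kappa(t_0)$ blocks. For $1\le i<m$, obtain $\cQ_i$ from $\cQ_{i-1}$ by Lemma~\ref{lem:coarsen} with $t=t_i$; this is possible because $200t_{i-1}=t_i/100$. Put $\cQ_m=\{X\}$. These partitions are nested, and $\cQ_i$ is a $200t_i$-partition for every $i$. For $i<m$ we have $\kappa(t_i)\ge2$, and so
\begin{equation}
\label{eq:count}
|\cQ_i|\le100\kappa(t_i)\le200(\kappa(t_i)-1).
\end{equation}
Moreover, since $\kappa$ is non-increasing and the intervals $[t_i/2,t_i]$ are disjoint,
\begin{equation}
\label{eq:sum}
\sum_{i=0}^{m-1}t_i(\kappa(t_i)-1)\le2\Phi(D).
\end{equation}

Let $L=\lceil\log_8n\rceil$, and let $\cP_L$ be the partition into singletons. For $0\le j<L$, let $i(j)$ be the smallest index with $|\cQ_{i(j)}|\le8^j$, and put $\cP_j=\cQ_{i(j)}$. Put $r_j=0$ if $i(j)=0$, and $r_j=200t_{i(j)}$ otherwise. The hypotheses of Lemma~\ref{lem:tree} hold, and we let $T$ be the tree that it provides.

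If $i(j)=i\ge1$, then $8^j<|\cQ_{i-1}|$. So the sum of $8^j$ over all $j$ with $i(j)=i$ is at most $\frac87|\cQ_{i-1}|$. Using (\ref{eq:count}) and (\ref{eq:sum}), we conclude that
\begin{align*}
\sigma_D(T)&\le448\sum_{i=1}^m\frac87\,|\cQ_{i-1}|\cdot200Kt_{i-1}\\
&\le512\cdot200^2\cdot K\sum_{i=0}^{m-1}t_i(\kappa(t_i)-1)\\
&\le1024\cdot200^2\cdot K\cdot\Phi(D)\le10^{12}\,\Phi(D).
\end{align*}
\epf

\section{Concluding remarks and open problems}
\label{sec:concl}

By Theorems~\ref{thm:apx} and~\ref{thm:main}, the NEME problem for metrics can be approximated within some constant factor but, unless P equals NP, not within every constant factor greater than one. The two constants are very far apart, and the guarantee of Theorem~\ref{thm:main} is only of theoretical interest. A first open problem is to find an algorithm with a small constant, preferably one that avoids linear programming.

A second problem is structural. For metrics, allowing only two children per vertex can increase the minimum score by a factor in $\Theta(n)$ (Theorem~\ref{thm:upgma} and Proposition~\ref{prop:gap}), while allowing three increases it by at most a constant factor. We do not know the best value of this constant.

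Finally, for general non-negative dissimilarities, Theorems~\ref{thm:upgma} and~\ref{thm:general} show that, unless P equals NP, no polynomial time method improves on the worst-case guarantee of UPGMA by a factor $n^{\varepsilon}$. It would be interesting to know by how much it can be improved below that threshold.

\end{document}
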